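# A Square-Root Law for Stable Inverse Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inverse linear programming (LP) model is inverse-stable if some of its cost vectors survive any small shift of the data, and forward-stable if its cost vectors generate decisions close to the data. We determine what it takes to have both properties. For LPs with $n$ variables, a model must in the worst case return at least $\sqrt n$ cost vectors with different optimal solutions, and $\sqrt{2n}+1$ always suffice. If the excess forward error may be $\alpha$ times the tolerated shift, the least possible number is $\exp(\Theta(\log n+n/\alpha^2))$. We give a polynomial-time model that returns at most $\sqrt{2n}+1$ cost vectors, tolerates any minority of outliers, and solves no optimization problem. Its noise amplification is optimal up to a constant unless P = NP. When right-hand sides vary across observations, the number of cost vectors needed rises to $n$, up to logarithmic factors. The main tool is a version of Lebesgue's covering theorem for pairwise intersecting lists, which we show to be tight within a factor of $\sqrt2$.

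## 1. Introduction

Inverse optimization explains observed decisions by an objective function under which they are optimal or nearly so (Ahuja and Orlin 2001, Chan et al. 2025). The inferred objective is then used to make new decisions. A user therefore needs two assurances. The inferred objectives should not all be discarded when the data change slightly, and optimizing any of them should reproduce the observed behavior.

Shahmoradi and Lee (2022) formalized these requirements for LP as *inverse stability* and *forward stability*. They showed that the standard inverse model has neither property and proposed to return a set of cost vectors. They also observed that the two requirements conflict: a larger set survives more data shifts, but it is harder to keep all its members accurate. This leaves a basic question. Can a model have both properties, and how many different explanations of the data must it keep?

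In this study, we answer the question for arbitrary inverse models. Every vertex has a cone of rationalizing costs with at least $n$ generators, and stable rounding in $\mathbb R^n$ is known to need $n+1$ candidates. Both facts suggest that about $n$ cost vectors are needed. The correct order is $\sqrt n$.

### 1.1. Relevant Literature

Data-driven inverse optimization has concentrated on accuracy. Aswani et al. (2018) prove statistical consistency, and Babier et al. (2021) analyze the geometry of models with many observations. Gupta and Zhang (2022) and Ahmadi et al. (2026) fit a vertex to the data and return its cone of costs. The latter recover the true vertex once the estimation error is small relative to the inactive slacks. To our knowledge, no earlier model guarantees both kinds of stability on all polytopes with a small set of costs, and no lower bound for arbitrary models is known.

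The closest mathematical work concerns deterministic rounding and replicability. If *all* points of a small ball in $\mathbb R^n$ must share one candidate, then $n+1$ candidates are necessary and sufficient. Polynomially many candidates then force an error of order $n/\log n$ times the radius (Vander Woude et al. 2023). Related bounds hold for replicable learning (Chase et al. 2023, Dixon et al. 2023, Blondal et al. 2026). Inverse stability asks only that each *pair* of nearby datasets share a candidate. We show that this replaces both thresholds by their square roots.

Our constructions combine known ideas: shifted grids (Ostrand 1965), triangular intersecting families or quorum systems (Erdős and Lovász 1975, Peleg and Wool 1997), and ball growing (Awerbuch and Peleg 1990, Linial and Saks 1993). The exponential bounds adapt the eigenvalue and correlated sampling arguments used for spherical cubes (Kindler et al. 2008, Alon and Klartag 2009, Holenstein 2009, Raz 2011).

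### 1.2. Contributions and Organization of the Paper

We make three contributions.

1. We determine the least number of cost vectors compatible with both kinds of stability within a factor of $\sqrt2+o(1)$, and its dependence on the forward error up to a constant in the exponent. The square-root lower bound persists under independent Gaussian noise.
2. We give an explicit polynomial-time model with both guarantees and at most $\sqrt{2n}+1$ cost vectors. We show that its dependence on the conditioning of the LP is unavoidable unless P = NP.
3. We show that varying right-hand sides raise the required number from order $\sqrt n$ to order $n$, up to logarithmic factors.

Section 2 defines the stability requirements. Section 3 presents the main theorem and the covering results behind it. Section 4 gives the algorithm, Section 5 treats varying right-hand sides, and Section 6 concludes. All proofs appear in the appendix. We write $\|\cdot\|$ for the $\ell_\infty$ norm and its induced matrix norm, $\mathbf e$ for the all-ones vector, and $B(y,r)$ for a closed ball.

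## 2. Preliminaries

### 2.1. Forward Linear Program

The forward problem is
$$\min_{\mathbf x}\{\mathbf c'\mathbf x\mid \mathbf A\mathbf x\ge\mathbf b\},$$
where $\mathbf A\in\mathbb R^{m\times n}$, $n\ge2$, and the feasible set is a nonempty polytope. The rows $\mathbf a^i$ of $\mathbf A$ are scaled so that $\|\mathbf a^i\|_1=1$. We denote the optimal face by $\mathcal X^*(\mathbf c)$.

A dataset is a tuple $\hat{\mathcal X}=(\hat{\mathbf x}^1,\dots,\hat{\mathbf x}^K)$ of arbitrary points. Fix $\theta\in(1/2,1]$, and let $q(\hat{\mathcal X},\mathbf x)$ be the $\lceil\theta K\rceil$-th smallest of the distances $\|\hat{\mathbf x}^k-\mathbf x\|$. The *forward error* of a cost vector and its least possible value are
$$E(\hat{\mathcal X},\mathbf c)=\max_{\mathbf x\in\mathcal X^*(\mathbf c)}q(\hat{\mathcal X},\mathbf x),\qquad \tau^*(\hat{\mathcal X})=\min_{\mathbf c}E(\hat{\mathcal X},\mathbf c).$$
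Every face contains a vertex, and every vertex is the unique optimum for the sum of its active rows. Hence $\tau^*(\hat{\mathcal X})$ is the minimum of $q(\hat{\mathcal X},\mathbf v)$ over vertices $\mathbf v$.

### 2.2. Stability Requirements

An *inverse model* is any map $\mathcal C$ from datasets to sets of cost vectors. We use the two measures of Shahmoradi and Lee (2022) in the following form.

- **Inverse stability.** The model is *$r$-inverse-stable* if $\mathcal C(\hat{\mathcal X})\cap\mathcal C(\tilde{\mathcal X})\ne\emptyset$ whenever $\|\hat{\mathbf x}^k-\tilde{\mathbf x}^k\|\le r$ for all $k$.
- **Forward stability.** The model is *$\Delta$-forward-stable* if $E(\hat{\mathcal X},\mathbf c)\le3\tau^*(\hat{\mathcal X})+\Delta$ for every dataset and every $\mathbf c\in\mathcal C(\hat{\mathcal X})$.

The *size* of a model is the maximum, over datasets, of the number of different faces $\mathcal X^*(\mathbf c)$ with $\mathbf c\in\mathcal C(\hat{\mathcal X})$. Infinite sets of costs are allowed, and costs with the same optimal solutions count once. The constant 3 plays no role in the lower bounds of Theorem 1 below, which use only datasets with $\tau^*=0$.

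### 2.3. Conflict Between the Requirements

The quantile model of Shahmoradi and Lee (2022) returns the cone generated by selected rows of $\mathbf A$. Its inverse stability bound comes from the survival of a single row, whereas its forward stability bound concerns strictly positive combinations of rows. The next examples show that neither the cone nor its interior has both properties.

**Example 1.** Take the unit square and one observation at the origin. The selected cone is $\mathbb R^2_+$. It contains $(1,0)$, whose optimal face is an entire edge. The forward error is 1 although the observation is exact.

**Example 2.** The relative interior of a selected cone has a single optimal face, so returning it gives a model of size one. Take a polygon whose adjacent vertices are within distance $r$, and move one observation from vertex to vertex. An $r$-inverse-stable model of size one must return the same face throughout. At some vertex, its forward error is at least half the diameter of the polygon.

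## 3. Models

### 3.1. The Size of a Stable Model

Let $\mathcal L(n,\alpha)$ be the least $L$ such that, for every polytope in $\mathbb R^n$ and every $r>0$, some model of size at most $L$ is $r$-inverse-stable and $\alpha r$-forward-stable. The following bounds hold for every $K$ and $\theta$.

**Theorem 1.** *Let $n\ge2$ and $\alpha\ge2$ be integers, and let $s=\sec(\pi/(\alpha+1))$.*

*(i) For every $\alpha$, we have $\mathcal L(n,\alpha)\ge\sqrt n$. If $\alpha\ge4(n+1)$, then $\mathcal L(n,\alpha)\le\sqrt{2n}+1$.*

*(ii) We have*
$$\Big(\sec\frac{\pi}{2\alpha+2}\Big)^{n-1}\le\mathcal L(n,\alpha)\le1+2n\ln(3\alpha)\,e^{\sqrt{2n(s-1)}}\,s^n .$$

*Consequently, $\ln\mathcal L(n,\alpha)=\Theta(\ln n+n/\alpha^2)$ with absolute constants.*

Thus no tolerance for forward error permits fewer than $\sqrt n$ cost vectors. Polynomial size is possible exactly when $\alpha=\Omega(\sqrt{n/\log n})$, and constant $\alpha$ requires exponential size. The next two subsections explain these bounds.

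### 3.2. From Layers to Lists

The square root is a feature of inverse stability in any metric space $(\mathcal Y,d)$. A *list rule* assigns a finite set $f(y)$ of labels to each $y\in\mathcal Y$. Its size is $\max_y|f(y)|$. It is *$r$-stable* if $f(y)\cap f(\tilde y)\neq\emptyset$ whenever $d(y,\tilde y)\le r$.

A *layer* is a partially defined map from $\mathcal Y$ to labels. Layers $g_1,\dots,g_N$ have *radius* $\rho$ if, for every $y$, some $g_j$ is defined and constant on $B(y,\rho)$. Listing the values of all layers gives a $\rho$-stable rule of size $N$. Most of these values can be omitted.

**Theorem 2.** *(i) Given $N$ layers of radius $2r$, there is an $r$-stable list rule of size at most $\sqrt{2(N-1)}+1$ in which every member of $f(y)$ is one of the values $g_j(y)$.*

*(ii) Given an $r$-stable list rule $f$ of size $L$ with finitely many labels, there are $2L^2$ layers of radius $r/(1028L^7)$ such that each $g_j(y)$ belongs to $f(\tilde y)$ for some $\tilde y\in B(y,r/2)$.*

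For part (i), arrange the layers in a triangle whose $i$-th row holds at most $i$ layers. A point lists one entire row and at most one reliable layer from each later row. Part (ii) shows that this construction is essentially optimal on every individual instance. Any stable list rule can be replaced by one of this form, at the price of about twice the size and a polynomial loss in the radius.

**Example 3.** Three shifted square grids $g_1,g_2,g_3$ form layers in the plane. A point deep inside its cell of $g_1$ lists that cell. It also lists one cell of $g_2$ or $g_3$ that contains its $r$-ball, if there is one. Every other point lists its cells of $g_2$ and $g_3$. Two labels per point therefore suffice, although three cells meet somewhere in every fine partition of a square.

### 3.3. Stable Rounding

A list rule on a subset of $\mathbb Z^d$ has *width* $W$ if each label occurs only within some box with $W$ lattice points per side. The first bound below is the pairwise version of Lebesgue's covering theorem.

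**Lemma 1.** *Let $M\ge W\ge2$. Every $1$-stable list rule of width $W$ and size $L$ on $\{0,\dots,M\}^d$ satisfies*
$$L\ge\sqrt{d+1}\qquad\text{and}\qquad L\ge\Big(\frac M{M+1}\sec\frac\pi{W+1}\Big)^d .$$

Both bounds are nearly attained. Let $\Lambda(n,W)$ be the least size of a $1$-stable list rule of width $W$ on $\mathbb Z^n$.

**Theorem 3.** *If $W\ge4(n+1)$, then $\sqrt{n+1}\le\Lambda(n,W)\le\sqrt{2n}+1$. For every $W\ge2$, with $s=\sec(\pi/(W+1))$,*
$$s^n\le\Lambda(n,W)\le1+2n\ln(3W)\,e^{\sqrt{2n(s-1)}}\,s^n .$$
*In particular, $\lim_{n\to\infty}\Lambda(n,W)^{1/n}=\sec(\pi/(W+1))$.*

The models in Theorem 1 apply these rules to the coordinatewise median of the data. The lower bounds use polytopes whose vertices form a grid.

### 3.4. Small Formulations and Random Noise

The polytopes used for Theorem 1 have many facets. Nearly the same square-root bound holds for very simple formulations.

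**Proposition 1.** *Let $h=\lceil\log_2(2\alpha+2)\rceil$. There is a polytope in $\mathbb R^n$ on which every $1$-inverse-stable and $\alpha$-forward-stable model has size at least $\sqrt{n/h}$. It has $2n$ constraints, each involving at most two variables with coefficients $\pm1$ before scaling.*

Nor does the lower bound depend on adversarial shifts. Suppose that two analysts each observe $K$ independent draws from $\mathcal N(\mathbf v,\sigma^2\mathbf I)$, where $\mathbf v$ is the true vertex. They run the same model, using independent randomness if it is randomized. We say that they *agree* if their outputs share a cost vector whose optimal face lies within $\Delta$ of $\mathbf v$.

**Proposition 2.** *Fix $K$ and $\sigma,\Delta,p>0$. Suppose that every polytope in $\mathbb R^n$ has a model of size at most $L$ under which the analysts agree with probability at least $p$, for every true vertex. Then $L\ge\sqrt{pn}$.*

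Conversely, the model of Theorem 1(i) needs only the two medians to be within $r$. For any $p<1$ and $\Delta>0$, it achieves agreement with size at most $\sqrt{2n}+1$ once $r$ is small and $K$ is large, uniformly over polytopes.

## 4. Solution Approaches

### 4.1. Algorithm

The models behind Theorem 1 use the vertex nearest to a given point, which is hard to compute. We replace that step by a greedy choice of $n$ constraints with small slack. Ahmadi et al. (2026) use the same choice to round to a basic solution, which may be infeasible. We use it to define a cost vector.

Let $L$ be the least integer with $L(L+1)/2\ge n+1$, and let $W=4(n+1)$. Partition $\{0,\dots,n\}$ into rows $\mathcal R_1,\dots,\mathcal R_L$ with $|\mathcal R_i|\le i$. Call an index $j$ *$\rho$-safe* at $\mathbf z\in\mathbb Z^n$ if none of the intervals $(z_l-\rho,z_l+\rho]$, $l=1,\dots,n$, contains an integer congruent to $4j$ modulo $W$.

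**Algorithm 1.** Input: $\mathbf A,\mathbf b,\hat{\mathcal X},r$.

1. Compute the coordinatewise lower median $\mathbf y$ of the data, and set $\mathbf z=\lfloor\mathbf y/r\rfloor$.
2. Select every index of the first row that contains a $2$-safe index. From each later row, select its first $1$-safe index, if any.
3. For each selected $j$, compute the cell center
$$\mathbf u^j=r\big(4j\mathbf e+W\lfloor(\mathbf z-4j\mathbf e)/W\rfloor+W\mathbf e/2\big).$$
4. For each selected $j$, scan the constraints in increasing order of their slack at $\mathbf u^j$, breaking ties by index. Keep each row of $\mathbf A$ that is linearly independent of those already kept. Output the sum of the $n$ kept rows.

Let $\kappa=\max_{\mathcal B}\|\mathbf A_{\mathcal B}^{-1}\|$, where $\mathbf A_{\mathcal B}$ ranges over the nonsingular $n\times n$ row submatrices of $\mathbf A$.

**Theorem 4.** *Algorithm 1 runs in polynomial time and returns at most $\sqrt{2n}+1$ cost vectors. Two datasets whose medians are within $r$ have a common output, so the model is $r$-inverse-stable. Every output $\mathbf c$ satisfies, simultaneously for all $\theta>1/2$,*
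$$E(\hat{\mathcal X},\mathbf c)\le(2\kappa+1)\,\tau^*(\hat{\mathcal X})+4(n+1)\kappa r .$$

The algorithm needs neither $\theta$ nor an error threshold. If two datasets each have a strict majority within $r/2$ of the same decision, they share a cost vector regardless of their other observations.

### 4.2. Problem Complexity

Theorem 1 amplifies $\tau^*$ by 3, whereas Theorem 4 amplifies it by $2\kappa+1$. Efficient models cannot avoid this loss.

**Proposition 3.** *Fix an integer $R\ge9$. On polytopes with $\kappa=6R+1$, it is NP-hard to find a cost vector with $E(\hat{\mathcal X},\mathbf c)\le(\kappa/7)\tau^*(\hat{\mathcal X})$, even when $K=1$.*

## 5. Varying Right-Hand Sides

We now let observation $k$ have its own right-hand side $\mathbf b^k$, with a nonempty bounded feasible set. The *profile* of a cost vector with unique optima is the tuple of its $K$ optimal solutions. The size of a model counts different $K$-tuples of optimal faces. A dataset is *$\tau$-consistent* if it is within $\tau$ of a profile. Unless stated otherwise, the distance between tuples is $\max_k\|\hat{\mathbf x}^k-\tilde{\mathbf x}^k\|$. The forward error is the largest distance from the dataset to a tuple of optimal solutions.

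Although the cost vector still has only $n$ entries, the required size is now nearly the square of what it was.

**Theorem 5.** *(i) Let $H=1+(n-1)\log_2\binom m{n-1}$. For any metric on datasets and any $\tau\ge0$ and $r>0$, there is a model of size at most*
$$\sqrt{2H}+1=O\big(n\sqrt{\log(2m/n)}\big)$$
*with the following property. On each $\tau$-consistent dataset, its forward error is at most $\tau+(8H+4)(\tau+r)$, and its output intersects the output of every dataset within distance $r$.*

*(ii) Let $\alpha$ be a positive integer, $h=\lceil\log_2(4\alpha+3)\rceil$, and $n\ge2h+1$. There are right-hand sides and a matrix with $m\le3n$ for which the following holds with $r=2$. Every model that is $r$-inverse-stable on profiles and has forward error at most $\alpha r$ on profiles has size at least $(n-1)/\sqrt{8h}$.*

For $m=O(n)$ and $\tau=0$, part (i) has $\alpha=O(n^2)$, so the two parts match within a factor of $O(\sqrt{\log n})$. The model in part (i) enumerates profiles. The following alternative is efficient, with a size that depends on $K$.

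**Proposition 4.** *Given $\tau$ and $r$, there is a polynomial-time model of size at most $\sqrt{2Km}+1$ with the following property. On each $\tau$-consistent dataset, its forward error is at most $(2\kappa+1)\tau+4Km\kappa r$, and its output intersects the output of every dataset within distance $r$.*

## 6. Conclusion

Inverse and forward stability can be achieved together, but only by keeping several different explanations of the data. We showed that order $\sqrt n$ explanations are necessary and sufficient on a fixed polytope, and order $n$, up to logarithmic factors, when right-hand sides vary.

Three questions remain open. The leading constant in Theorem 1(i) lies between $1$ and $\sqrt2$. For $\alpha$ between $\sqrt n$ and $n$, we locate the optimal size only between $\sqrt n$ and $O(n\log n)$. Finally, we do not know whether the size in Theorem 5(i) can be attained in polynomial time for well-conditioned matrices.

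## Appendix. Proofs

We use Lebesgue's covering theorem (Hurewicz and Wallman 1948, Theorem IV 2): *if finitely many closed sets cover a $d$-dimensional cube and none meets two opposite facets, then some point belongs to at least $d+1$ of them.*

**Proof of Theorem 2.** (i) Let $L$ be the least integer with $L(L+1)/2\ge N$. Then $L(L-1)/2\le N-1$, so $L\le\sqrt{2(N-1)}+1$. Partition the layers into rows $1,\dots,L$, with at most $i$ layers in row $i$.

Let $i(y)$ be the first row containing a layer that is defined and constant on $B(y,2r)$. Put in $f(y)$ the values at $y$ of all layers of that row that are defined there. From each later row, add the value of one layer that is defined and constant on $B(y,r)$, if there is one. Then $|f(y)|\le i(y)+(L-i(y))=L$.

Let $d(y,\tilde y)\le r$ and, without loss of generality, $i(y)\le i(\tilde y)$. Row $i(\tilde y)$ contains a layer that is constant on $B(\tilde y,2r)\supseteq B(y,r)$. Hence $f(y)$ contains $g(y)$ for some layer $g$ of this row that is constant on $B(y,r)$. Since $\tilde y$ lists the entire row, $g(y)=g(\tilde y)\in f(\tilde y)$.

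(ii) Let $T=513L^7$ and $\varepsilon=r/(2T+2)\ge r/(1028L^7)$. For $0\le t\le T+1$, let $Q_t(y)$ be the convex hull of the indicator vectors of the lists $f(\tilde y)$ with $d(y,\tilde y)\le t\varepsilon$. Let $q_t(y)$ be its point of least Euclidean norm, and put
$$p(y)=\frac1T\sum_{t=1}^Tq_t(y).$$
Every list involved intersects $f(y)$, so $\sum_{\ell\in f(y)}p_\ell(y)\ge1$. Therefore $\max_\ell p_\ell(y)\ge1/L$, while $\sum_\ell p_\ell(y)\le L$.

Let $d(y,\tilde y)\le\varepsilon$ and $a_t=\|q_t(y)\|_2^2\le L$. For $1\le t\le T$, we have $Q_{t-1}(y)\subseteq Q_t(\tilde y)\subseteq Q_{t+1}(y)$. Thus $q_t(y)$ and $q_t(\tilde y)$ have squared norm at most $a_{t-1}$, and their midpoint has squared norm at least $a_{t+1}$. The parallelogram identity gives
$$\|q_t(y)-q_t(\tilde y)\|_2^2\le4(a_{t-1}-a_{t+1}).$$
Averaging over $t$ yields $\|p(y)-p(\tilde y)\|_2\le\sqrt{8L/T}<1/(8L^3)$.

Divide $(1/(2L),1/L)$ into $2L^2$ open intervals of length $1/(4L^3)$, with midpoints $t_j$. Fix an order on the labels, and let $g_j(y)$ be the first label in the nonempty set $\{\ell\mid p_\ell(y)\ge t_j\}$. This label occurs in a list within distance $r/2$ of $y$. Fewer than $2L^2$ coordinates of $p(y)$ exceed $1/(2L)$, so some interval $j$ contains no coordinate. For this $j$, the set, and hence $g_j$, is constant on $B(y,\varepsilon)$. ∎

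**Proof of Lemma 1.** For $\mathbf u\in[0,M]^d$, let $Z_{\mathbf u}$ be obtained by rounding the coordinates independently to adjacent integers, preserving their means. The function $p_\ell(\mathbf u)=\Pr[\ell\in f(Z_{\mathbf u})]$ is continuous, and $\sum_\ell p_\ell(\mathbf u)\le L$.

Any two possible values of $Z_{\mathbf u}$ are within distance 1. Fixing one of them, say $\mathbf z$, stability gives $\sum_{\ell\in f(\mathbf z)}p_\ell(\mathbf u)\ge1$. Hence the closed sets $\{\mathbf u\mid p_\ell(\mathbf u)\ge1/L\}$ cover the cube. If such a set meets a facet, its label occurs at a lattice point of that facet. Since $W\le M$, none meets two opposite facets. Lebesgue's theorem now gives $(d+1)/L\le L$.

For the second bound, count ordered pairs $(\mathbf z,\tilde{\mathbf z})$ with $\mathbf z-\tilde{\mathbf z}\in\{\pm1\}^d$. There are $(2M)^d$ of them, and each lies in the set $U_\ell$ of points listing some label $\ell$. On a box with $W$ points per side, the adjacency matrix of these pairs is the $d$-th tensor power of that of a path. Its spectral norm is $(2\cos\frac\pi{W+1})^d$. Therefore
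$$(2M)^d\le\Big(2\cos\frac\pi{W+1}\Big)^d\sum_\ell|U_\ell|\le\Big(2\cos\frac\pi{W+1}\Big)^dL(M+1)^d.\qquad∎$$

**Proof of Theorem 3.** The lower bounds follow from Lemma 1 by letting $M\to\infty$.

*First upper bound.* It suffices to take $W=4(n+1)$. For $j=0,\dots,n$, define the layer
$$g_j(\mathbf z)=\big(j,\lfloor(\mathbf z-4j\mathbf e)/W\rfloor\big).$$
It is constant on the lattice ball $B(\mathbf z,\rho)$ exactly when $j$ is $\rho$-safe at $\mathbf z$, as defined in Section 4.1. Each interval $(z_l-2,z_l+2]$ contains exactly one multiple of 4, so each coordinate prevents exactly one index from being $2$-safe. There are $n$ coordinates and $n+1$ indices. The layers thus have radius 2, and Theorem 2(i) applies.

*Second upper bound.* Let $\psi(a)=\sqrt{2/(W+1)}\,\sin(\pi a/(W+1))$ for $a=1,\dots,W$, and let $\psi(a)=0$ otherwise. This is the principal unit eigenvector of the path, so
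$$\sum_a\psi(a)^2=1,\qquad\sum_a\psi(a)\psi(a+1)=\frac1s,\qquad\sum_a(\psi(a+1)-\psi(a))^2=2-\frac2s .$$
Let $\mu(\mathbf a)=\prod_l\psi(a_l)^2$. Fix $\mathbf z,\tilde{\mathbf z}$ within distance 1 that differ in $d$ coordinates. We first bound
$$O=\sum_{\mathbf w\in\mathbb Z^n}\min\{\mu(\mathbf z-\mathbf w),\mu(\tilde{\mathbf z}-\mathbf w)\}.$$

For $x,y>0$, we have $\min\{x,y\}=\sqrt{xy}\,e^{-|\ln(x/y)|/2}$. This gives $O=s^{-d}\,\mathbb E e^{-|S|}$, where $S$ is a sum of $d$ independent terms $\pm\ln(\psi(a+1)/\psi(a))$, and $a\in\{1,\dots,W-1\}$ has probability $s\psi(a)\psi(a+1)$. Each term has mean zero by the symmetry $a\mapsto W-a$. The inequality $xy\ln^2(x/y)\le(x-y)^2$ bounds its variance by $2(s-1)$. By Jensen's inequality,
$$O\ge s^{-n}e^{-\sqrt{2n(s-1)}}=:2\beta .$$

Now define a random map $g$. Draw independent trials, each consisting of a uniform residue class in $(\mathbb Z/W\mathbb Z)^n$ and a uniform height in $[0,1]$. For a given $\mathbf z$, the class has a unique member $\mathbf w$ with $\mathbf z-\mathbf w\in\{1,\dots,W\}^n$. Say that $\mathbf z$ accepts the trial if the height is below $\mu(\mathbf z-\mathbf w)$. Let $g(\mathbf z)$ be the member $\mathbf w$ from the first accepted trial. Each value of $g$ is taken only within a box of width $W$, and $g$ commutes with translations by $W\mathbb Z^n$.

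A trial is accepted by at least one of $\mathbf z,\tilde{\mathbf z}$ with probability at most $2W^{-n}$. It is accepted by both, with the same $\mathbf w$, with probability $OW^{-n}$. Hence $\Pr[g(\mathbf z)=g(\tilde{\mathbf z})]\ge\beta$.

Up to these translations, there are $(3W)^n$ pairs to consider. Take $T=\lfloor n\ln(3W)/\beta\rfloor+1$ independent maps. The probability that some pair disagrees under all of them is at most $(3W)^ne^{-\beta T}<1$. Fix maps for which no pair does so, and list their $T$ values. ∎

**Proof of Theorem 1.** *Upper bounds.* We show that $\mathcal L(n,\alpha)\le\Lambda(n,\alpha)$, after which Theorem 3 applies. Let $f$ be a $1$-stable rule of width $\alpha$. For each label $\ell$, all points $\mathbf y$ with $\ell\in f(\lfloor\mathbf y/r\rfloor)$ lie within $\alpha r/2$ of a fixed center $\mathbf u_\ell$. Fix a vertex $\mathbf v_\ell$ nearest to $\mathbf u_\ell$ and a cost $\mathbf c_\ell$ with unique optimum $\mathbf v_\ell$. Given data with coordinatewise lower median $\mathbf y$, return $\{\mathbf c_\ell\mid\ell\in f(\lfloor\mathbf y/r\rfloor)\}$.

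Shifting every observation by at most $r$ moves $\mathbf y$ by at most $r$, and $\lfloor\mathbf y/r\rfloor$ by at most 1. This proves inverse stability. Let the vertex $\mathbf v$ attain $\tau^*$. Since $\theta>1/2$, we have $\|\mathbf y-\mathbf v\|\le\tau^*$. For every listed label,
$$\|\mathbf v_\ell-\mathbf v\|\le2\|\mathbf u_\ell-\mathbf v\|\le2\tau^*+\alpha r.$$
Thus $E(\hat{\mathcal X},\mathbf c_\ell)\le3\tau^*+\alpha r$.

*Lower bounds.* Let $r=1$ and $M\ge2\alpha+1$. Take the convex hull of the points
$$\mathbf v_{\mathbf z}=\big(\mathbf z,\ \|\mathbf z\|_2^2/(nM^2)\big),\qquad\mathbf z\in\{0,\dots,M\}^{n-1}.$$
All of them are vertices, by strict convexity. Given a stable model, let $f(\mathbf z)$ be the set of optimal faces of the costs returned on $K$ copies of $\mathbf v_{\mathbf z}$.

Adjacent lattice points give vertices within distance 1, so $f$ is $1$-stable. These datasets have $\tau^*=0$, so every face in $f(\mathbf z)$ lies within $\alpha$ of $\mathbf v_{\mathbf z}$. Hence $f$ has width $2\alpha+1$. Apply Lemma 1 with $d=n-1$, and let $M\to\infty$.

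Finally, $\ln\sec x$ and $\sec x-1$ are both $\Theta(x^2)$ on $(0,\pi/3]$. The asymptotic formula follows, using the upper bound in (i) when $\alpha\ge4(n+1)$ and that in (ii) otherwise. ∎

**Proof of Proposition 1.** We use a chain of reflections, as in Kaibel and Pashkovich (2011). With $u_0=0$, consider
$$u_{j-1}\le u_j\le2^j-1-u_{j-1},\qquad j=1,\dots,h .$$
By induction, $0\le u_j\le2^j-1$, and the two bounds on $u_j$ never coincide. The vertices are therefore obtained by making one bound tight for each $j$. Again by induction, $u_h$ takes each value in $\{0,\dots,2^h-1\}$ at exactly one vertex. At a vertex, $u_{j-1}=\min\{u_j,2^j-1-u_j\}$. Hence vertices with consecutive values of $u_h$ are within distance 1.

Take the product of $d=\lfloor n/h\rfloor$ such polytopes and $n-dh$ unit intervals. The vertices whose interval coordinates vanish are indexed by $\{0,\dots,2^h-1\}^d$. As in the preceding proof, a stable model yields a $1$-stable rule of width $2\alpha+1\le2^h-1$. Its size is at least $\sqrt{d+1}\ge\sqrt{n/h}$. ∎

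**Proof of Proposition 2.** The argument parallels those for global stability (Chase et al. 2023). Let $D=2\Delta+3$, and let $\phi(\mathbf u)=(\mathbf u,\|\mathbf u\|_2^2)$ on $[0,D]^{n-1}$. Take the convex hull of the image under $\phi$ of a fine grid.

For a face $F$, let $P_F(\mathbf u)$ be the probability that the model returns a cost with optimal face $F$ when the data are centered at $\phi(\mathbf u)$. This function is continuous, and $\sum_FP_F\le L$. Let $\rho_F(\mathbf u)=\max_{\mathbf x\in F}\|\mathbf x-\phi(\mathbf u)\|$.

Fix $\varepsilon\in(0,p)$. If the grid is fine enough, every $\phi(\mathbf u)$ is within distance 1 of a vertex for which the joint law of the two samples differs by at most $\varepsilon$ in total variation. Independence and a union bound give
$$\sum_{F:\ \rho_F(\mathbf u)\le\Delta+1}P_F(\mathbf u)^2\ge p-\varepsilon .$$
Thus the closed sets $\{\mathbf u\mid\rho_F(\mathbf u)\le\Delta+1,\ P_F(\mathbf u)\ge(p-\varepsilon)/L\}$ cover the cube. None meets two opposite facets, because $D>2\Delta+2$. Lebesgue's theorem gives $n(p-\varepsilon)/L\le L$. Let $\varepsilon\to0$. ∎

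The next lemma is a standard sensitivity bound (cf. Cook et al. 1986). We prove the form that we need.

**Lemma 2.** *Let $\mathbf v$ be feasible, with slack at most $\delta$ in each constraint of a set $\mathcal J$. If $\mathbf c$ is in the interior of $\operatorname{cone}(\{\mathbf a^i\}_{i\in\mathcal J})$, then $\|\mathbf x-\mathbf v\|\le\kappa\delta$ for all $\mathbf x\in\mathcal X^*(\mathbf c)$.*

**Proof.** It suffices to consider a vertex $\mathbf x$ of $\mathcal X^*(\mathbf c)$. Choose $\tilde{\mathbf c}$ near $\mathbf c$ so that it is still in the interior of the cone, has $\mathbf x$ as its unique optimum, and lies on no hyperplane spanned by rows of $\mathbf A$. Obtain $\tilde{\mathbf b}$ from $\mathbf b$ by raising the entries in $\mathcal J$ until they are tight at $\mathbf v$. Then $\|\tilde{\mathbf b}-\mathbf b\|\le\delta$, and $\mathbf v$ is the unique optimum for $(\tilde{\mathbf c},\tilde{\mathbf b})$.

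For $\mathbf b(t)=(1-t)\mathbf b+t\tilde{\mathbf b}$ with $t\in[0,1]$, the problem with cost $\tilde{\mathbf c}$ is feasible and has a unique optimum. Each basis $\mathcal B$ is optimal on a closed, possibly empty, interval of $t$. There the optimum is $\mathbf A_{\mathcal B}^{-1}\mathbf b_{\mathcal B}(t)$, which moves at speed at most $\kappa\delta$. These finitely many intervals cover $[0,1]$, and the bound follows. ∎

**Proof of Theorem 4.** The running time is clearly polynomial. Steps 1–3 implement the first construction in the proof of Theorem 3, and Step 4 depends only on the cell center. This proves the size bound and the existence of a common output.

Let the vertex $\mathbf v$ attain $\tau^*$. For a selected center $\mathbf u$, put $\eta=\|\mathbf u-\mathbf v\|\le\tau^*+2(n+1)r$. The constraints active at $\mathbf v$ have rank $n$ and slack at most $\eta$ at $\mathbf u$. Hence every constraint kept in Step 4 has slack at most $\eta$ at $\mathbf u$, and at most $2\eta$ at $\mathbf v$. The output is in the interior of the cone of the kept rows. By Lemma 2, its optimal face lies within $2\kappa\eta$ of $\mathbf v$. Its forward error is therefore at most $\tau^*+2\kappa\eta$. ∎

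**Proof of Proposition 3.** Given triples of Boolean variables, it is NP-complete to decide whether some assignment makes exactly one variable true in each triple (Schaefer 1978). Introduce a variable $w_T$ for each triple $T$, and consider
$$0\le x_j\le1,\qquad 0\le w_T-R\Big(\sum_{j\in T}x_j-1\Big)\le1 .$$
A basis contains one constraint from each pair. The constraints on $w_T$ are divided by $3R+1$ when scaled, so solving for $w_T$ gives $\kappa=(3R+1)+3R$. At every vertex, $\mathbf x$ is binary.

Place the observation at the origin. If a valid assignment exists, then $\tau^*\le1$. Every vertex that encodes an invalid assignment has norm at least $R-1$, which exceeds $\kappa/7$ for $R\ge9$. Thus, whenever a valid assignment exists, any optimal vertex for a cost with the stated guarantee encodes one. ∎

**Proof of Theorem 5.** (i) The rows of $\mathbf A$ span at most $\binom m{n-1}$ hyperplanes through the origin. These cut $\mathbb R^n$ into at most $2\binom m{n-1}^{n-1}=2^H$ open chambers. Each chamber is either contained in the interior of a given basis cone or disjoint from that cone. All costs in a chamber therefore have the same unique optimum for each right-hand side. Every profile arises from an open set of costs, so the set $\Pi$ of profiles has at most $2^H$ elements.

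Let $\rho=2(\tau+r)$. We construct layers on $\Pi$ in phases. A phase starts with the set $U$ of profiles not yet placed in a cluster. While $U\ne\emptyset$, choose $\pi\in U$ and the least integer $t\ge0$ with
$$|U\cap B(\pi,4\rho(t+1))|\le2\,|U\cap B(\pi,4\rho t)| .$$
Then $t\le H$. Declare $U\cap B(\pi,4\rho t)$ a cluster with center $\pi$, and remove the larger ball from $U$.

Clusters in one phase are more than $4\rho$ apart. We may therefore define a layer that equals the center on the closed $2\rho$-neighborhood of each cluster. Each phase clusters at least half of the remaining profiles. This gives at most $H+1$ layers of radius $2\rho$, each of which moves a profile by at most $(4H+2)\rho$.

Theorem 2(i) yields a $\rho$-stable rule on $\Pi$ of size at most $\sqrt{2H}+1$. Given data, apply this rule to a nearest profile, and return one fixed cost for each listed profile. If one dataset is $\tau$-consistent and another is within $r$ of it, their nearest profiles are within $\tau+r+(\tau+r)=\rho$. Their outputs thus intersect. The forward error on the first dataset is at most $\tau+(4H+2)\rho$.

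(ii) We use a parametric deformed cube in the manner of Klee and Minty (1972) and Murty (1980). Let $N=h\lfloor(n-1)/(2h)\rfloor$ and $P=n-1-N$, so that $PN\ge(n-1)^2/8$. The variables are $x_1,\dots,x_N$, $w_1,\dots,w_P$, and $z$. With $x_0=0$, the constraints are
$$\frac{x_{l-1}}2\le x_l\le1-\frac{x_{l-1}}2\ \ (l\le N),\qquad x_N=\sum_iw_i,$$
$$0\le w_i\le\beta_i\ \ (i\le P),\qquad|z-2^hx_{jh}|\le\gamma_j\ \ (j\le N/h).$$
These are at most $3n$ inequalities. There is one right-hand side for each pair $(i,j)$. It has $\beta_i=1$, all other $\beta$'s zero, $\gamma_j=0$, and all other $\gamma$'s equal to $2^h$. It forces $w_i=x_N$ and $z=2^hx_{jh}$, and imposes no further restriction on the chain. Every variable except $z$ lies in $[0,1]$.

Give $x_l$ the cost $-4^l$ for $l<N$, give $w_i$ the cost $4^Nt^i$, and give $x_N$ and $z$ cost zero. Fix $i$ and write $t_N=t^i$. Minimize successively over $x_N,x_{N-1},\dots$. The effective coefficient of $x_l$ is then $4^lt_l$, where $t_{l-1}=2|t_l|-1$. If $t_1,\dots,t_N$ are nonzero, the optimum is unique. It has $x_l=x_{l-1}/2$ when $t_l>0$, and $x_l=1-x_{l-1}/2$ when $t_l<0$.

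Every sign sequence is attainable: start from $t_0=0$ and set $t_l=\pm(1+t_{l-1})/2$, which lies in $(-1,1)\setminus\{0\}$. By induction on $h$, suitable applications of $h$ maps chosen from $x/2$ and $1-x/2$ send any point of $[0,1]$ into any prescribed interval $[a2^{-h},(a+1)2^{-h}]$ with $a\in\{0,\dots,2^h-1\}$.

Let $d=PN/h$. Since the parameters $t^i$ can be chosen separately, every array $(a_{ij})\in\{0,\dots,2^h-1\}^d$ has a profile with $z\in[a_{ij},a_{ij}+1]$ at right-hand side $(i,j)$. Adjacent arrays give profiles within distance 2.

Assign to each array the tuples of optimal faces returned on its profile. This rule is $1$-stable. The forward error is at most $2\alpha$, so two arrays sharing a label differ by at most $4\alpha+1$ in each entry. The rule therefore has width $4\alpha+2\le2^h-1$. Lemma 1 shows that its size is at least $\sqrt d\ge(n-1)/\sqrt{8h}$. ∎

**Proof of Proposition 4.** For $j=0,\dots,Km$, let $t_j=\tau+4rj$. Layer $j$ maps a dataset to the tuple of sets
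$$\mathcal J_k=\{i\mid{\mathbf a^i}'\hat{\mathbf x}^k-b_i^k\le t_j\},\qquad k=1,\dots,K.$$
It is constant on the ball of radius $\rho$ exactly when no slack lies in $(t_j-\rho,t_j+\rho]$. For $\rho=2r$, these $Km+1$ intervals are disjoint, and there are only $Km$ slacks. The layers thus have radius $2r$, and the rule of Theorem 2(i) can be computed in polynomial time.

For each listed tuple, use a fixed LP algorithm to seek $\mathbf c$ such that $\mathbf c\pm\mathbf e_l\in\operatorname{cone}(\{\mathbf a^i\}_{i\in\mathcal J_k})$ for all $k$ and all unit vectors $\mathbf e_l$. Return $\mathbf c$ if it exists.

Suppose that the data are within $\tau$ of the profile of $\mathbf c^*$. Each $\mathcal J_k$ then contains all constraints active at the unique optimum for $(\mathbf c^*,\mathbf b^k)$. A large multiple of $\mathbf c^*$ is therefore feasible for every listed tuple, so a shared tuple gives a shared cost. At that optimum, the constraints in $\mathcal J_k$ have slack at most $t_j+\tau\le2\tau+4Kmr$. Lemma 2 gives the forward bound. ∎
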